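# Finite-dimensional Marginals of Random Probability Measures and a Cubic Law for Bayesian Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric priors are routinely defined, calibrated and approximated through finite-dimensional objects. We determine how much of a prior its finite-dimensional marginals retain. Call two priors $d$-equivalent if they give the same law to the vector of masses of every partition of the sample space into $d$ cells. We prove that, for a universal constant $C$, any two $d$-equivalent priors on a Polish space induce laws for $n$ exchangeable observations that are within $2^{1-d}$ in total variation whenever $n\le d^3/C$. The order is sharp: for $n\ge Cd^3$ there are $d$-equivalent species sampling models whose random partitions are almost mutually singular. Exact equality of the laws is guaranteed only for $n<d(d+1)/2$, or for $n<d(d+1)$ among species sampling models. For the normalized generalized gamma process with $\sigma\in(0,1)$ the critical sample size has order $d^{2+1/\sigma}$, and for the Dirichlet process it is exponential in $d$. In particular, a Dirichlet process with diffuse baseline is characterized neither by its marginals of any fixed order nor by the distributions of its number of clusters.

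*Keywords:* Bayesian nonparametrics; Exchangeability; Finite-dimensional distributions; Normalized random measures; Random partitions.

## 1 Introduction

Finite-dimensional distributions have played a central role in Bayesian nonparametrics since Ferguson (1973) used them to define the Dirichlet process. They also supply finite counterparts of discrete priors, the Dirichlet multinomial model being the best known (Green and Richardson, 2001; Ishwaran and Zarepour, 2002). Lijoi, Prünster and Rigon (2024) extended this construction to homogeneous normalized random measures with independent increments (NRMIs; Regazzini et al., 2003). The weights of their normalized infinitely divisible multinomial (NIDM) process are the masses that an NRMI gives to $H$ cells of equal baseline probability. They compare the partition laws of the two models, and further approximation bounds can be found in Nguyen et al. (2020). Comparisons of this kind are limited by the fact that a prior with $H$ atoms cannot generate more than $H$ clusters.

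Here we ask how much information about a prior is contained in its marginals of a given order. Suppose that the law of $(\tilde p(B_1),\dots,\tilde p(B_d))$ is known for every partition into $d$ cells, and that nothing else is known about the random probability measure $\tilde p$. For how many observations does this settle the model, and hence the clustering? The case $d=2$ is already of practical interest. For species sampling models it amounts to knowing the distribution of the number of clusters at every sample size, which is the quantity most often used to calibrate and compare priors.

Earlier answers are qualitative or algebraic. Two cells identify the law of a diffuse random measure (Kallenberg, 2017, Chapter 3). For discrete measures, Pitman (2018, Section 4.2) shows that the marginals of all orders encode the partition structure, and examines what the number of clusters alone determines. Steif and Tykesson (2019) study when different random partitions yield the same two-colouring. We are not aware of a previous result on the order of the sample size up to which marginals of order $d$ control a sample in total variation.

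In this paper we show that this order is $d^3$. The upper bound holds for arbitrary priors, although the sample may then contain far more than $d$ distinct values. It follows from a more informative criterion: the law of $n$ observations is essentially determined as soon as a sample of size about $n/d^2$ is unlikely to display $d/3$ clusters. We prove that this criterion gives the right order both in the worst case and for NRMIs with a monotone power-law intensity, such as the normalized generalized gamma (NGG) process with $\sigma>0$. We also find the sample sizes up to which identification is exact, and these are only quadratic in $d$.

Section 2 introduces the notation. Section 3 deals with exact identification, and Section 4 contains the main results, on identification in total variation. Section 5 discusses their limits. Proofs are collected in the Appendix.

## 2 Priors and their finite-dimensional marginals

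Let $\Theta$ be a Polish space and let $Q$ be the law of a random probability measure $\tilde p$ on $\Theta$. Given $\tilde p$, let $\theta_1,\theta_2,\dots$ be iid from $\tilde p$. We write $M_n(Q)$ for the law of $\boldsymbol\theta^{(n)}=(\theta_1,\dots,\theta_n)$, $\Psi_n$ for the partition of $[n]=\{1,\dots,n\}$ generated by ties, and $K_n$ for its number of blocks. The total variation distance $d_{TV}$ takes values in $[0,1]$. Throughout, $d\ge2$. Whenever a statement asserts the existence of priors, $\Theta$ is assumed uncountable.

**Definition 1.** Two priors are *$d$-equivalent* if $(\tilde p(B_1),\dots,\tilde p(B_d))$ has the same law under both, for every measurable partition $B_1,\dots,B_d$ of $\Theta$, empty cells being allowed. We set
$$\Delta_{n,d}(Q)=\sup\big\{d_{TV}(M_n(Q'),M_n(Q'')):\ Q'\text{ and }Q''\text{ are $d$-equivalent to }Q\big\}.$$

A species sampling model has the form $\tilde p=\sum_h\pi_h\delta_{\tilde\theta_h}$, where the atoms are iid from a diffuse probability measure $P$ and independent of the weights. For such a model, $M_n(Q)$ is determined by $P$ and by the law of $\Psi_n$. A partition with block sizes $n_1,\dots,n_k$ has probability
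$$\Pi(n_1,\dots,n_k)=\sum_{i_1,\dots,i_k\ \text{distinct}}\mathbb E\big(\pi_{i_1}^{n_1}\cdots\pi_{i_k}^{n_k}\big).\tag{1}$$
Moreover $\mathbb E\,\tilde p(B)^n=\mathbb E\,P(B)^{K_n}$ (Pitman, 2018, Proposition 10). Hence two species sampling models with baseline $P$ are 2-equivalent if and only if they give the same law to $K_n$ for every $n$.

A homogeneous NRMI is a species sampling model with $\pi_h=J_h/\bar J$, where the $J_h$ are the points of a Poisson process with intensity $c\rho(s)\,\mathrm ds$ and $\bar J=\sum_hJ_h\in(0,\infty)$. The NGG process has $\rho(s)=s^{-1-\sigma}e^{-\kappa s}/\Gamma(1-\sigma)$ (Lijoi et al., 2007), and the Dirichlet process is the case $\sigma=0$, $\kappa=1$.

The *$H$-atom version* of a species sampling model has weights distributed as $(\tilde p(B_1),\dots,\tilde p(B_H))$, where $P(B_h)=1/H$, and $H$ new atoms drawn from $P$. For an NRMI this is the NIDM process of Lijoi, Prünster and Rigon (2024). Species sampling models that are $d$-equivalent have the same $H$-atom version for every $H\le d$.

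## 3 Exact identification

We first determine when the law of the sample is fixed exactly.

**Theorem 1.** *One has $M_n(Q')=M_n(Q'')$ in each of the following cases.*

*(i) The priors are $d$-equivalent and $n<d(d+1)/2$.*

*(ii) They are $d$-equivalent species sampling models and $n<d(d+1)$.*

*(iii) They are species sampling models with the same $H$-atom version and $n<H+1$.*

*In each case the conclusion fails for some pair of priors when $n$ equals the stated bound.*

Part (i) is in essence a theorem of Kleitman and Lovász on polynomials that vanish at all points with at most $d$ distinct coordinates (Lovász, 1994), and we give a short direct proof. The extremal example in part (ii) reflects the relation between Hankel and squared Vandermonde determinants (Lindsay, 1989).

**Example 1** (Number of clusters). Under $Q'$ let the weights be $(4,2)/6$ with probability $1/3$ and $(3,2,1)/6$ with probability $2/3$. Under $Q''$ let them be $(4,1,1)/6$, $(3,3)/6$ or $(2,2,2)/6$, with equal probabilities. This is the extremal pair of part (ii) for $d=2$, so $K_n$ has the same law under both priors for every $n$. Yet the two values of $\Pi(2,2,2)$ are in the ratio $9:10$. A dimension count in Pitman (2018, Section 4.2) suggested that the laws of $K_1,\dots,K_n$ determine that of $\Psi_n$ up to $n=11$. The example shows that this fails at $n=6$.

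## 4 Identification in total variation

### 4.1 A bound based on the number of clusters

Sample configurations that occupy fewer than $d$ cells of a finite partition have the same probability under $d$-equivalent priors. This yields the elementary bound
$$\Delta_{n,d}(Q)\le\mathbb P_Q(K_n\ge d).\tag{2}$$
Our main inequality shows that the sample size on the right can be divided by a multiple of $d^2$.

**Theorem 2.** *There is a universal constant $C_1$ with the following property. Let $Q$ be any prior on $\Theta$, let $n\ge1$ and $d\ge2$, and let $N$ be a Poisson variable with mean $C_1n/d^2$, independent of $(\theta_i)$. Then*
$$\Delta_{n,d}(Q)\le2\,\mathbb P_Q(K_N\ge d/3)+2^{-d}.$$

The proof uses an auxiliary sample of size $N$ to set aside the heavy parts of $\tilde p$, each of which receives a cell of its own. For the remaining parts, the Poisson likelihood is approximated by combinations of about $d/3$ exponentials. Parts that carry the same exponential enter only through their total mass, so they can share a cell, however many of them there are.

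Since the bound concerns the latent variables, it passes to any model built on them.

**Corollary 1.** *Let the data $X$ be generated from $\boldsymbol\theta^{(n)}$ by a fixed Markov kernel, as in a mixture model. Let $Q'$ and $Q''$ be $d$-equivalent to $Q$. Then the total variation distance between the two posterior laws of $\boldsymbol\theta^{(n)}$, and hence of $\Psi_n$, has expectation at most $2\Delta_{n,d}(Q)$ under either marginal law of $X$.*

### 4.2 The cubic law

Because $K_N\le N$, Theorem 2 gives a bound that is uniform over all priors. Its order cannot be improved, even among finite-dimensional discrete priors.

**Theorem 3.** *There is a universal constant $C$ such that the following hold for every $d\ge2$.*

*(i) If $n\le d^3/C$, then $\Delta_{n,d}(Q)\le2^{1-d}$ for every prior $Q$.*

*(ii) There are two $d$-equivalent species sampling models, each with $300d$ atoms, whose laws of $\Psi_n$ are at distance at least $1-2^{-d}$ for all $n\ge Cd^3$.*

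There are thus three regimes. Up to order $d^2$ observations, the marginals determine the sample law exactly. Up to order $d^3$, they determine it with an exponentially small error. Beyond that, two priors with the same marginals may generate essentially disjoint sets of partitions.

### 4.3 Normalized random measures

For a given prior the critical sample size can be much larger than $d^3$. For power-law NRMIs it is exactly of the order suggested by Theorem 2.

**Theorem 4.** *Let $Q$ be a homogeneous NRMI with diffuse baseline. Assume that $\rho$ is nonincreasing and that $s^{1+\sigma}\rho(s)$ is bounded away from $0$ and $\infty$ on $(0,1]$, for some $\sigma\in(0,1)$. Let $d\to\infty$ and $n=n_d$. Then*
$$\Delta_{n,d}(Q)\to0\ \text{ if }\ \frac n{d^{2+1/\sigma}}\to0,\qquad\Delta_{n,d}(Q)\to1\ \text{ if }\ \frac n{d^{2+1/\sigma}}\to\infty.$$
*In the second case there are species sampling models $Q_d$, $d$-equivalent to $Q$, such that the distance between the laws of $\Psi_n$ under $Q_d$ and $Q$ tends to one.*

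**Example 2** (NGG process). Theorem 4 applies for all $\sigma\in(0,1)$ and $\kappa\ge0$. For the normalized inverse-Gaussian process, where $\sigma=1/2$, the critical sample size has order $d^4$. Since $K_n$ grows like $n^\sigma$, a sample of critical size contains about $d^{1+2\sigma}$ clusters, many more than the number of cells. Note also that the $H$-atom version of $Q_d$ is exactly the NGG multinomial process for every $H\le d$.

The Dirichlet process is more rigid, but no fixed order suffices to identify it.

**Theorem 5.** *Let $Q$ be a Dirichlet process with total mass $c$ and diffuse baseline.*

*(i) For every $d\ge2$ there is a species sampling model, different from $Q$, that is $d$-equivalent to $Q$. In particular it gives the same law as $Q$ to $K_n$, for every $n$.*

*(ii) As $d\to\infty$, one has $\Delta_{n,d}(Q)\to0$ if $\log n\le(1-\varepsilon)d/c$ for a fixed $\varepsilon>0$, and $\Delta_{n,d}(Q)\to1$ if $\log n\ge5d/c$.*

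## 5 Discussion

A finite-dimensional prior needs at least as many atoms as there are clusters in order to imitate a nonparametric one. Our results show that the information about the clustering is already present in much lower dimension. Marginals of order about $n^{1/3}$ always suffice for $n$ observations. The relevant order is $n^{\sigma/(1+2\sigma)}$ for the NGG process with $\sigma>0$, and $\log n$ for the Dirichlet process. On the other hand, calibration through the number of clusters, even at all sample sizes, guarantees exact agreement of two species sampling models only for five observations.

Some limitations should be stressed. The marginals are assumed to agree exactly. The proof of Theorem 2 combines them linearly with coefficients that may be very large, so we make no claim of numerical stability. The criterion of Theorem 2 is sufficient but not necessary for every prior, as a point mass at a diffuse distribution shows. Finally, the upper bounds use all partitions into $d$ cells. If only a single $H$-atom version is known, Theorems 1 and 3 place the worst-case threshold in total variation between orders $H$ and $H^3$, and we have not determined it.

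# APPENDIX

## A Proofs

The letter $C$ denotes a constant that may change from line to line. It is universal, except in Section A.6, where it may depend on $c$ and $\rho$.

### A.1 Reduction to finite partitions

Finite unions of measurable rectangles form an algebra that generates the Borel sets of $\Theta^n$. Therefore $d_{TV}(M_n(Q'),M_n(Q''))$ is the supremum, over finite partitions $B_1,\dots,B_I$ of $\Theta$, of the distance between the laws of the cell labels of $\boldsymbol\theta^{(n)}$. For upper bounds we fix such a partition, with $I$ arbitrary, and put $p_i=\tilde p(B_i)$.

A *space of order $D$* is the linear span of the functions $s^le^{t_as}$, $0\le l<D_a$, where the $t_a$ are complex numbers and $\sum_aD_a=D$.

**Lemma 1.** *Let $\mathcal E$ be a space of order $D$ and let $S\subset[I]$ satisfy $|S|+D\le d$. Let $f_i$ be bounded and measurable for $i\in S$, and let $g_i\in\mathcal E$ for $i\notin S$. Then $\prod_{i\in S}f_i(p_i)\prod_{i\notin S}g_i(p_i)$ has the same expectation under any two $d$-equivalent priors.*

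*Proof.* Suppose first that $\mathcal E$ is spanned by $e^{t_1s},\dots,e^{t_Ds}$. Expanding each $g_i$, we write the product as a linear combination of terms
$$\prod_{i\in S}f_i(p_i)\,\exp\Big\{\sum_{a=1}^Dt_a\sum_{i\in S_a}p_i\Big\},$$
where $S_1,\dots,S_D$ partition $[I]\setminus S$. Each term is a function of the masses of a partition with at most $|S|+D$ cells. The general case follows because $e^{ts}\{(e^{\eta s}-1)/\eta\}^l\to s^le^{ts}$ uniformly on $[0,1]$ as $\eta\to0$, and these approximations use only the $D$ exponents $t_a+l\eta$, $0\le l<D_a$. ∎

Taking for $\mathcal E$ the constants shows that label sequences occupying fewer than $d$ cells have the same probability under all priors $d$-equivalent to $Q$. The remaining sequences have total probability at most $\mathbb P_Q(K_n\ge d)$, which proves (2).

### A.2 Proof of Theorem 1

*Part (i).* Consider a monomial $\prod_ip_i^{n_i}$ of degree $n$. Apply Lemma 1 to the polynomials of degree less than $D$, with $S=\{i:n_i\ge D\}$. The two expectations of the monomial agree unless $\#\{i:n_i\ge D\}\ge d+1-D$ for every $D=1,\dots,d$. Summing these inequalities gives $n\ge d(d+1)/2$.

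For sharpness, put $n=d(d+1)/2$, fix distinct points $z_0,\dots,z_d$, and give $z_i$ mass $\tau(i)/n$. Here $\tau$ is a uniform even permutation of $\{0,\dots,d\}$ under $Q'$ and a uniform odd one under $Q''$. In any partition with $d$ cells, two points $z_i,z_j$ share a cell. Exchanging $\tau(i)$ and $\tau(j)$ reverses the parity and preserves the cell masses, so the priors are $d$-equivalent. The Vandermonde polynomial in the $d+1$ masses has degree $n$, and it takes opposite nonzero values under the two priors.

*Part (iii).* Let $P(B_h)=1/H$, and let $\mathcal C=\{C_1,\dots,C_k\}$ be a partition of $[n]$, so that $k\le n\le H$. Then
$$\mathbb E\prod_{j=1}^k\tilde p(B_j)^{|C_j|}=\sum_{\mathcal C'\text{ refines }\mathcal C}H^{-|\mathcal C'|}\,\mathbb P(\Psi_n=\mathcal C').\tag{3}$$
This system is triangular, so it determines the law of $\Psi_n$.

For sharpness, let $\lambda$ be an integer partition of $H+1$ and let $Q_\lambda$ have weights $\lambda/(H+1)$. The ranked weights of its $H$-atom version, multiplied by $H+1$, form a random integer partition with at most $H$ parts. Call its law $\mathcal L_\lambda$. The number of possible outcomes is one less than the number of partitions $\lambda$. Hence $\sum_\lambda a_\lambda\mathcal L_\lambda=0$ for some nonzero vector $(a_\lambda)$, and necessarily $\sum_\lambda a_\lambda=0$.

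Choose $\lambda$ with $a_\lambda\ne0$ and with the largest number of parts. If it had at most $H$ parts, the outcome $\lambda$ would have positive probability under $\mathcal L_\lambda$ and under no other law in the sum, which is impossible. Thus $\lambda=(1,\dots,1)$. Mixing the $Q_\lambda$ with respect to the normalized positive and negative parts of $(a_\lambda)$ gives two models with the same $H$-atom version. Exactly one of them allows $K_{H+1}=H+1$.

*Part (ii).* Take $n$ cells of baseline probability $1/n$. Let $f(t)$ be the difference between the two expectations of $(\sum_{i=1}^nt_ip_i)^n$. This is a symmetric homogeneous polynomial of degree $n$, and it vanishes whenever $t$ has at most $d$ distinct coordinates.

Suppose $f\not\equiv0$. Among the points where $f\neq0$, choose one with the fewest distinct coordinates, and let their multiplicities be $k_0,\dots,k_r$. Then $r\ge d$. Let $g(x_0,\dots,x_r)$ be $f$ evaluated with $x_a$ repeated $k_a$ times. The polynomial $g$ is nonzero and vanishes on each hyperplane $x_a=x_b$. On this hyperplane the symmetry of $f$ gives $\partial_ag/k_a=\partial_bg/k_b$, while differentiation along the hyperplane gives $\partial_ag+\partial_bg=0$. Both derivatives therefore vanish there. It follows that $\prod_{a<b}(x_a-x_b)^2$ divides $g$, so $n\ge r(r+1)\ge d(d+1)$. Consequently $f\equiv0$ when $n<d(d+1)$, and (3) with $H=n$ gives the claim.

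For sharpness, take the weights $(i+\tau(i))/\{d(d+1)\}$, $i=0,\dots,d$, with $\tau$ even or odd as before. Conditionally on the atoms, the same exchange proves $d$-equivalence. Multiply the weights by $d(d+1)$ and list them in uniformly random order. The difference between their two moment generating functions is a nonzero multiple of
$$\Big(\sum_\tau\operatorname{sgn}(\tau)\,e^{\sum_it_i\tau(i)}\Big)^2=\prod_{i<j}(e^{t_j}-e^{t_i})^2.$$
The first nonzero Taylor term has degree $d(d+1)$. So some symmetrized moment of this degree differs, and by (1) so does the law of $\Psi_{d(d+1)}$. ∎

### A.3 Approximation of the Poisson kernel

Write $q_r(s)=e^{-s}s^r/r!$ and $q(s)=(q_r(s))_{r\ge0}$. That this kernel varies on the scale $\sqrt s$ is a familiar tool in large-alphabet estimation (see, e.g., Han and Shiragur, 2020). We need a version with common exponents and with no logarithmic loss.

**Lemma 2.** *There is a universal $C_0$ such that, for every integer $D\ge1$, there are functions $\tilde q_r$, $r\ge0$, in a single space of order at most $D$, with*
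$$\|q(s)-\tilde q(s)\|_1\le C_0\,s/D^2,\qquad s\ge0.$$

*Proof. Step 1.* Fix an integer $A\ge16$ and $\varepsilon\in(0,1/4]$. We construct functions $\varphi_r$, $A\le r<2A$, in the span of at most $CA^{1/2}\varepsilon^{-1/8}\log(1/\varepsilon)$ common exponentials, such that
$$\sum_{A\le r<2A}|q_r(s)-\varphi_r(s)|\le\varepsilon,\qquad s\ge0.\tag{4}$$

Differentiating the identity $\sum_rq_r(s+x)q_r(s+y)/q_r(s)=e^{xy/s}$ gives $\sum_rq_r^{(i)}(s)^2/q_r(s)=i!\,s^{-i}$. If $Z$ is Poisson with mean $s>0$, the Cauchy–Schwarz inequality yields
$$\sum_{A\le r<2A}|q_r^{(i)}(s)|\le\big\{i!\,s^{-i}\,\mathbb P(A\le Z<2A)\big\}^{1/2}.$$
For $0\le i\le8$, the $i$th factorial moment gives $\mathbb P(Z\ge A)\le(2s/A)^i$. Markov's inequality for $(1-1/A)^Z$ gives $\mathbb P(Z<2A)\le16e^{-s/A}$. We use the first bound for $s\le A$ and the second for $s>A$. The sum above is then at most $CA^{-i/2}e^{-s/(2A)}$.

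Put $\gamma=1/(4A)$. Let $F(s)=e^{\gamma s}(q_r(s))_{A\le r<2A}$ for $s\ge0$, and $F(s)=0$ for $s<0$. Since $r\ge16$, the function $F$ is of class $C^8$ on $\mathbb R$. By the Leibniz rule,
$$\|F^{(i)}(s)\|_1\le CA^{-i/2}e^{-\gamma s},\qquad s\ge0,\quad0\le i\le8.$$
For $\ell\ge1$ set $\Lambda=\ell/\gamma$ and $G(s)=\sum_{l\in\mathbb Z}F(s+l\Lambda)$. Then $G$ has period $\Lambda$ and $\sup_s\|G^{(8)}(s)\|_1\le CA^{-4}$. A term with $l<0$ is nonzero only if $s\ge|l|\Lambda$. Hence, for $s\ge0$,
$$e^{-\gamma s}\|G(s)-F(s)\|_1\le C\sum_{l\ne0}e^{-|l|\ell}\le Ce^{-\ell}.$$

Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7) provides a linear operator that maps each $\Lambda$-periodic $f\in C^8$ to a trigonometric polynomial of degree at most $k$, with uniform error at most $C(\Lambda/k)^8\|f^{(8)}\|_\infty$. Apply it to each coordinate of $G$ and call the result $G_k$. By linearity, the error bound holds for every sum of the coordinates with signs $\pm1$. Thus
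$$\sup_s\|G(s)-G_k(s)\|_1\le C(\Lambda/k)^8A^{-4}.$$
Take $\ell=C\log(1/\varepsilon)$ and $k=\lceil C\Lambda A^{-1/2}\varepsilon^{-1/8}\rceil$, with large constants. Then $\varphi(s)=e^{-\gamma s}G_k(s)$ satisfies (4) and involves $2k+1$ exponentials.

*Step 2.* Let $R\ge16$ be a power of two. For $A=16,32,\dots,R$, apply Step 1 with $\varepsilon_A=(A/R)^2/4$. Put $\varphi_r=q_r$ for $r<16$ and $\varphi_r=0$ for $r\ge2R$. Define $\tilde q_0(s)=e^{-s}$ and $\tilde q_{r+1}(s)=s\varphi_r(s)/(r+1)$. Since $q_{r+1}(s)=sq_r(s)/(r+1)$,
$$\|q(s)-\tilde q(s)\|_1\le s\Big(\sum_A\frac{\varepsilon_A}A+\frac1{2R}\Big)\le\frac sR.$$
Multiplication by $s$ at most doubles the order. So all the $\tilde q_r$ lie in a space of order at most
$$17+C\sum_AA^{1/2}(R/A)^{1/4}\log(2R/A)\le C\sqrt R.$$
For large $D$, choose the largest $R$ for which this bound does not exceed $D$. For the finitely many remaining values of $D$, take $\tilde q(s)=(e^{-s},0,0,\dots)$, whose error is at most $s$. ∎

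### A.4 Proof of Theorem 2 and Corollary 1

The use of a preliminary sample to isolate heavy elements is related to a device of Sherstov (2020) for approximating Boolean functions.

Let $j=\lceil d/3\rceil$, so that $3j-2\le d\le3j$. Take $\tilde q$ from Lemma 2 with $D=j$. Set $C_1=594C_0$, $m=C_1n/d^2$ and $x_i=mp_i$. Then
$$\|q(np_i)-\tilde q(np_i)\|_1\le9C_0np_i/d^2=x_i/66.\tag{5}$$
Given $\tilde p$, the cell counts of a sample whose size is Poisson with mean $n$ have law $\bigotimes_{i\le I}q(np_i)$. Write $q(np_i)=\alpha_i+\beta_i+\gamma_i$, where
$$\alpha_i=(1-e^{-x_i})\,q(np_i),\qquad\beta_i=e^{-x_i}\{q(np_i)-\tilde q(np_i)\},\qquad\gamma_i=e^{-x_i}\,\tilde q(np_i).$$
Expand the tensor product. Let $S_\alpha$ and $S_\beta$ be the sets of indices at which a term uses $\alpha_i$ and $\beta_i$. We divide the terms into three groups.

*(a) Terms with $|S_\alpha|<j$ and $|S_\beta|<j$.* As functions of $p_i$, all coordinates of $\gamma_i$ lie in one space of order at most $j$, which does not depend on $i$. Since $2(j-1)+j\le d$, Lemma 1 shows that each of these terms has the same expectation under $Q'$ and $Q''$.

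*(b) Terms with $|S_\alpha|\ge j$.* Their sum is $\bigotimes_iq(np_i)$ multiplied by
$$\sum_{|S|\ge j}\ \prod_{i\in S}(1-e^{-x_i})\prod_{i\notin S}e^{-x_i}.$$
This is the conditional probability that $\theta_1,\dots,\theta_N$ occupy at least $j$ cells. The number of occupied cells has generating function $\mathbb E\prod_i\{v+(1-v)e^{-mp_i}\}$. By Lemma 1, with a space of order 2, its law is the same under $Q$, $Q'$ and $Q''$. The group therefore has expected $\ell^1$ norm at most $\mathbb P_Q(K_N\ge j)$ under either prior.

*(c) Terms with $|S_\alpha|<j$ and $|S_\beta|\ge j$.* For these terms $1\le2^{j-|S_\alpha|}32^{|S_\beta|-j}$. Their total $\ell^1$ norm is thus at most
$$16^{-j}\prod_i\big(\tfrac12\|\alpha_i\|_1+32\|\beta_i\|_1+\|\gamma_i\|_1\big).$$
By (5), the $i$th factor is at most
$$\tfrac12(1-e^{-x_i})+e^{-x_i}(1+x_i/2)=\tfrac12+\tfrac12e^{-x_i}(1+x_i)\le1.$$
So this group has norm at most $16^{-j}$, whatever $\tilde p$ is.

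Altogether, the $\ell^1$ distance between the two laws of the counts is at most
$$2\,\mathbb P_Q(K_N\ge j)+2\cdot16^{-j}\le2\,\mathbb P_Q(K_N\ge d/3)+2^{-d}.$$
Let $\delta_k$ be the total variation distance between the two laws of the first $k$ labels. By exchangeability, the same $\ell^1$ distance equals $2\sum_kq_k(n)\delta_k$. The sequence $\delta_k$ is nondecreasing, and $\sum_{k\ge n}q_k(n)\ge1/2$ because $n$ is a median of the Poisson law with mean $n$. Hence the $\ell^1$ distance is at least $\delta_n$. Taking the supremum over finite partitions proves Theorem 2.

For the corollary, let $m',m''$ be the marginal laws of $X$ and let $R',R''$ be the posterior kernels. The joint laws $m'\otimes R'$ and $m''\otimes R''$ are within $\Delta_{n,d}(Q)$ of each other, and so are $m'$ and $m''$. The expected posterior distance under $m'$ equals $d_{TV}(m'\otimes R',m'\otimes R'')$. The triangle inequality gives the result. ∎

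### A.5 Proof of Theorem 3

*Part (i).* With $j$ and $m$ as above, $\mathbb P(N\ge j)\le m^j/j!\le(3eC_1n/d^3)^j$. This is at most $16^{-j}$ if $n\le d^3/(48eC_1)$, and Theorem 2 applies.

The lower bounds rest on the fact that lattice weights are subject to few constraints. For a list $w=(w_1,\dots,w_r)$ of positive integers, let $T_w(\boldsymbol k,\boldsymbol z)$ be the number of maps $f:[r]\to[d]$ such that, for each $a\in[d]$,
$$|f^{-1}(a)|=k_a,\qquad\sum_{i:f(i)=a}w_i=z_a.$$
Suppose the $w_i$ are attached to iid atoms from $P$. The probability that each cell $B_a$ receives $k_a$ atoms with total weight $z_a$ is then
$$T_w(\boldsymbol k,\boldsymbol z)\prod_aP(B_a)^{k_a}.\tag{6}$$

**Lemma 3.** *Let $\ell\ge d$ be an integer. The arrays $T_w$ with $r\le\ell$ and $\sum_iw_i\le\ell^2$ span a space of dimension at most $(5\ell/d)^{3d}$.*

*Proof.* By symmetry, each array is determined by its entries with $z_1\ge\dots\ge z_d$. There are at most $\binom{\ell+d}d\le(2e\ell/d)^d$ choices of $\boldsymbol k$. Adding $(d-1,\dots,0)$ to $\boldsymbol z$ makes its entries distinct, with sum at most $\ell^2+d(d-1)/2$. Hence there are at most $\binom{2\ell^2}d/d!\le(2e^2\ell^2/d^2)^d$ choices of $\boldsymbol z$. Finally, $4e^3<5^3$. ∎

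*Part (ii).* We use a code to obtain many distinguishable weight vectors, as in Acharya et al. (2012). Let $h=300d$. By the Gilbert–Varshamov bound, $\{0,1\}^h$ contains at least $e^{h/8}$ words at mutual Hamming distance at least $h/4$. Keep a subset $\mathcal X$ of at least $e^{h/8}/(h+1)$ words with the same number of ones.

For $x\in\mathcal X$ put $w_i(x)=2i+x_i$, $i\in[h]$. These lists are increasing and have a common sum $W\le3h^2$. Let $Q_x$ be the species sampling model with weights $p(x)=w(x)/W$. For distinct $x,x'\in\mathcal X$ we have $\|p(x)-p(x')\|_1\ge1/(12h)$.

Since $|\mathcal X|>3000^{3d}$, Lemma 3 with $\ell=2h$ gives a nontrivial relation $\sum_xa_xT_{w(x)}=0$. The entries of each array sum to $d^h$, so $\sum_xa_x=0$. Let $Q'$ and $Q''$ be the mixtures of the $Q_x$ with respect to the normalized positive and negative parts of $(a_x)$. They are $d$-equivalent by (6), and they use disjoint sets of words.

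Let $\hat p$ list the relative block sizes of $\Psi_n$ in increasing order, padded with initial zeros to length $h$. Sorting does not increase $\ell^1$ distances. Hoeffding's inequality, applied to each of the $2^h$ sets of atoms, therefore gives
$$\mathbb P_{Q_x}\big(\|\hat p-p(x)\|_1\ge1/(24h)\big)\le2^h\exp\{-n/(1152h^2)\}.$$
Outside this event, $x$ is recovered from $\Psi_n$. For $n\ge2304h^3$ the two laws of $\Psi_n$ are thus at distance at least $1-2^{h+1}e^{-2h}\ge1-2^{-d}$. ∎

### A.6 Proof of Theorem 4

Write $\nu=c\rho$.

*Upper bound.* Given the jumps, $K_N$ has mean $\sum_i(1-e^{-mJ_i/\bar J})$, where $m=C_1n/d^2=o(d^{1/\sigma})$. On $\{\bar J\ge\eta\}$ this is at most $\sum_i(1-e^{-mJ_i/\eta})$, whose expectation is at most $C(1+m/\eta)^\sigma=o(d)$. Since $\eta>0$ is arbitrary, $K_N/d\to0$ in probability, and Theorem 2 applies.

*Construction of $Q_d$.* Suppose now that $n/d^{2+1/\sigma}\to\infty$. The distance between the partition laws is nondecreasing in $n$, so we may assume $n\le d^{3+1/\sigma}$. Let $L$ be an integer to be fixed below, and set
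$$h=Ld,\qquad a=h^{-1/\sigma},\qquad\delta=a/h.$$
The intervals $I_r=[r\delta,(r+1)\delta)$, $h\le r<2h$, partition $[a,2a)$. Put $b_r=\delta\nu((r+1)\delta)$. Since $\delta a^{-1-\sigma}=1$, for large $d$ we have
$$b_-\le b_r\le\delta\nu(a/2)\le b_+,$$
with positive constants $b_\pm$ that do not depend on $L$ or $d$.

Split the jumps into two independent Poisson processes. The *lattice jumps* have intensity $b_r/\delta$ on $I_r$. Their numbers $Y_r$ are independent Poisson variables with means $b_r$, and each has the form $\delta(r+U)$ with an independent uniform $U$. The *residual jumps* carry the rest of the intensity. By monotonicity and telescoping, their expected number in $[a,2a)$ is at most $b_+$.

Put $\beta=(1-e^{-b_-})/2$. Let $\mathcal Y$ be the set of count vectors with sum at most $2b_+h$ and at least $\beta h$ nonzero entries. Then $\mathbb P(Y\in\mathcal Y)\to1$. To $y\in\mathcal Y$ associate the array $T_y$ of the list in which $r$ appears $y_r$ times. Apply Lemma 3 with $\ell=\lceil2(1+b_+)h\rceil$, and then Carathéodory's theorem. The conditional law of $Y$ on $\mathcal Y$ can be replaced, without changing the mean of $T_Y$, by a law supported on a set $\mathcal S\subset\mathcal Y$ with
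$$\log|\mathcal S|\le Cd\log(2L).\tag{7}$$

Leave everything else unchanged, including the law of $Y$ outside $\mathcal Y$, and let $Q_d$ be the resulting normalized measure. The unnormalized mass of a cell is the sum of its residual mass and of $\delta(z+U_1+\dots+U_k)$, where $k$ is its number of lattice jumps and $z$ is the sum of their indices. By (6), the joint law of the unnormalized masses of any $d$ cells is unchanged. Thus $Q_d$ is $d$-equivalent to $Q$, and $\bar J$ has the same law in both constructions.

*The test.* An $\ell^1$ ball of radius $\varepsilon h$ in $\mathbb Z^h$ has at most $2^{\varepsilon h}\binom{h+\lfloor\varepsilon h\rfloor}h$ points. Fix $\varepsilon\in(0,\beta/2)$ so that this is at most $e^{\beta h/8}$. Then use (7) to fix $L$ so that $|\mathcal S|\le e^{\beta h/8}$. Let $\mathcal S^\varepsilon$ be the set of count vectors within $\ell^1$ distance $\varepsilon h$ of $\mathcal S$. It has at most $e^{\beta h/4}$ elements, each with at least $\beta h/2$ nonzero entries.

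Let $M=(n/d^{2+1/\sigma})^{1/2}$ and $u=Mh^2/a$, so that $M\to\infty$ and $u=o(n)$. For a partition, let $\hat Y_r$ be the number of blocks whose size lies in $uI_r$. Consider the event
$$E=\{\hat Y(\Psi_k)\in\mathcal S^\varepsilon\text{ for some }k\le n\},$$
which depends only on $\Psi_n$. We realize the sample in continuous time by letting each jump $J$ emit observations at rate $J$. Taken in order of arrival, these are iid from the normalized measure.

*Probability of $E$ under $Q_d$.* With probability tending to one, $Y\in\mathcal S$. Condition on $Y=y\in\mathcal S$. By time $u$, a jump of size $s$ has emitted $Z$ observations, where $Z/u$ has mean $s$ and variance $s/u$. For $s\le4a$ this variance is at most $4\delta^2/M$. Chebyshev's inequality gives the following bounds.

- A lattice jump in $I_r$ has $Z/u\notin I_r$ with probability at most $CM^{-1/2}$. This follows by integrating $\min\{1,4\delta^2/(Mx^2)\}$ over its distance $x$ from the endpoints of $I_r$.
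- The residual jumps in $[a/2,a)\cup[2a,4a]$ have intensity at most $b_+/\delta$. By the same integral, the expected number of them with $Z/u\in[a,2a)$ is at most $C$.
- For jumps outside $[a/2,4a]$, the corresponding expected number is at most
$$\int_0^{a/2}\frac{4s}{ua^2}\,\nu(s)\,\mathrm ds+\int_{4a}^\infty\frac4{us}\,\nu(s)\,\mathrm ds\le\frac{Ca^{-1-\sigma}}u\le C.$$

Adding the residual jumps inside $[a,2a)$, we obtain $\mathbb E\|\hat Y-y\|_1\le ChM^{-1/2}+C=o(h)$ at time $u$. Moreover, since $u=o(n)$ and $\bar J$ has a fixed law, at most $n$ observations have arrived by time $u$ with probability tending to one. Hence $\mathbb P_{Q_d}(E)\to1$.

*Probability of $E$ under $Q$.* At any fixed time, the $\hat Y_r$ are independent Poisson variables, by the marking theorem. A Poisson variable takes a given positive value with probability at most $e^{-1}$, whatever its mean. So at any fixed time
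$$\mathbb P_Q(\hat Y\in\mathcal S^\varepsilon)\le e^{\beta h/4}e^{-\beta h/2}=e^{-\beta h/4}.$$
With probability tending to one, $1/h\le\bar J\le h$, the first $n+1$ arrivals occur before time $2nh$, and the gaps between them exceed $1/(nh^2)$. On this event each of $\Psi_1,\dots,\Psi_n$ is seen at some point of a fixed grid of $2n^2h^3$ times. Since $n$ is polynomially bounded in $d$,
$$\mathbb P_Q(E)\le o(1)+2n^2h^3e^{-\beta h/4}\to0.\qquad∎$$

### A.7 Proof of Theorem 5

Under the Dirichlet process, $K_n$ is a sum of independent indicators with mean at most $1+c\log n$. The first limit in (ii) follows from (2) and Chebyshev's inequality.

For the other claims let $\nu(s)=ce^{-s}/s$, rank the jumps as $J_1>J_2>\cdots$, and put $x=J_{d+2}$. The variable $G=\int_x^\infty\nu(s)\,\mathrm ds$ is gamma distributed with shape $d+2$. Given $x$ and the smaller jumps, the $d+1$ largest jumps, listed in random order, are iid with density $\nu/G$ on $(x,\infty)$. With $\delta=d^{-2}$, write them as
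$$x\{1+\delta(k_i+U_i)\},\qquad k_i\in\{0,1,\dots\},\quad U_i\in[0,1),$$
and define
$$\chi=\operatorname{sgn}\prod_{i<j}(k_i-k_j)(U_i-U_j).$$
This sign is a function of the ranked normalized weights.

Bound $\nu$ from below on each interval $x\{1+\delta[k,k+1)\}$ by its value at the right endpoint. This represents the law of $(k_i,U_i)$ as a mixture whose first component has $U_i$ uniform and independent of $k_i$. By telescoping, the other component has weight at most $x\delta\nu(x)/G\le c\delta/G$. Each value of $k_i$ also has probability at most $c\delta/G$. Let $\mathcal G$ be the event that all $d+1$ jumps come from the first component and have distinct $k_i$. Then $\mathbb P(\mathcal G)>0$ for every $d$. Since $\mathbb E(1/G)=1/(d+1)$, we also have $\mathbb P(\mathcal G)\ge1-O(1/d)$.

Define $Q^+$ and $Q^-$ as follows. On $\mathcal G$, draw the uniforms conditionally on $\chi=1$ and on $\chi=-1$, respectively, and leave everything else unchanged. Each sign has conditional probability $1/2$, so $Q=(Q^++Q^-)/2$.

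Fix a partition with $d$ cells, and condition on $\mathcal G$ and on everything except the uniforms. Two of the $d+1$ atoms share a cell. Exchanging their uniforms preserves all cell masses and reverses $\chi$. Hence $Q^+$, $Q^-$ and $Q$ are $d$-equivalent. The means of $\chi$ under $Q^+$ and $Q$ differ by $\mathbb P(\mathcal G)>0$, which proves (i).

It remains to recover $\chi$ from the sample when $n\ge e^{5d/c}$. Under either $Q^\pm$, the following hold with probability tending to one.

- The event $\mathcal G$ occurs, and the $U_i$ are at distance at least $d^{-3}$ from each other and from $0$ and $1$.
- The normalized weight $x/\bar J$ exceeds $e^{-1.1d/c}$. Indeed $G\ge c\{\log(1/x)-1\}$, $G/d\to1$ in probability, and $\bar J$ has a fixed law.
- All ranked empirical frequencies are within $d/\sqrt n$ of the ranked weights. Indeed the squared errors of the unranked frequencies have expected sum at most $1/n$, and ranking does not increase the largest error.

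On this event the ratios $J_i/J_{d+2}$, $i\le d+1$, are estimated with error at most $4de^{-0.3d/c}=o(\delta d^{-3})$. For large $d$ this identifies the $k_i$ and the ordering of the $U_i$, and therefore $\chi$. It follows that $d_{TV}(M_n(Q^+),M_n(Q^-))\to1$. ∎
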